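# Coded Computing with Stragglers and Noise: Sharp Rates and Minimax Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Coded computing protects a distributed computation against slow workers by having them evaluate the target function on coded inputs. For general smooth functions, Moradi, Tahmasebi and Maddah-Ali introduced the spline-based scheme LeTCC. With $N$ workers and at most $S$ stragglers, the best known bounds on its mean squared error are $O(S^3N^{-3})$ without noise and $O(S^{8/5}N^{-3/5})$ with noise. Under the same assumptions on the function, we prove the bounds $O(S^4N^{-4})$ and $O(S^4N^{-4}+N^{-4/5})$. For independent stragglers, we replace the known rate $O(N^{-3}\log^3N)$ by $O(N^{-4})$. For almost every data set, no decoder can improve these rates with the same encoder. The main tool is a maximum-norm inequality for cubic smoothing splines that holds for all knots and all smoothing parameters. We then determine, up to constants, the minimax error over all encoders and decoders for $K\le N/2$ inputs. For scalar inputs without noise, it is zero when $K(S+1)\le N$ and of order $(S/N)^5$ otherwise.

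## 1 Introduction

A distributed computation can be held up by a few slow workers, called *stragglers*. Coded computing deals with them in three layers:

1. *Encoding.* A master node turns $K$ inputs into $N$ coded inputs.
2. *Computing.* Each worker applies the target function to one coded input.
3. *Decoding.* The master estimates the $K$ desired values from the answers that arrive.

Algebraic schemes recover polynomial computations exactly [6]. For general functions, Jahani-Nezhad and Maddah-Ali [7] proposed approximate recovery by rational interpolation (BACC). Moradi, Tahmasebi and Maddah-Ali [1] then posed code design as the minimization of an end-to-end mean squared error. Their scheme, LeTCC, uses smoothing splines for both encoding and decoding. Their main theorem [1, Theorem 4] gives the rates $O(S^3N^{-3})$ without noise and $O(S^{8/5}N^{-3/5})$ with noise. Their 2026 treatment [3] has the same noiseless rate, together with the rate $O(N^{-3}\log^3N)$ of [2] for independent stragglers.

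These are upper bounds. They leave open both the true error of the scheme and the least error that any scheme can have.

> **Objective:** Find the exact convergence rate of LeTCC, and the optimal value of the design problem behind it.

The analysis in [1] bounds the decoder's error in $L^2$ and then passes to point values, which costs one power of the resolution. We work in the maximum norm throughout. This is possible because smoothing never enlarges the maximum of the second derivative by more than a factor of three, however irregular the surviving nodes are.

**Contributions:**

- We prove the rate $((S+1)/N)^4+(\sigma^2/N)^{4/5}$ for LeTCC at noise level $\sigma$, and the noiseless rate $N^{-4}$ for independent stragglers (Theorem 4). The noiseless result covers the parameter choices of [1]. The noisy result changes only the two smoothing parameters.
- We give the corresponding rates for smoother functions (Proposition 2), and matching lower bounds for every decoder (Theorem 5).
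- We determine the minimax error over all schemes, jointly in $N,K,S,\sigma$, for every input dimension and every integer smoothness $s\ge2$ (Theorem 6).

## 2 Preliminaries and Problem Definition

### 2.1 Notations

Let $\Omega=[-1,1]$ and $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$, and $\|g\|_\infty$ is the essential supremum of $\|g(t)\|$. The space $W^{s,\infty}$ consists of the functions on $\Omega$ with Lipschitz $(s-1)$-th derivative, and $H^2$ is the usual second-order Sobolev space. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$.

### 2.2 Problem Setting

The master holds $x_1,\dots,x_K\in\mathbb R^d$ and wants the values of $f:\mathbb R^d\to\mathbb R^m$ at these points. Fix $q,\nu>0$ and an integer $s\ge2$. Let $\mathcal C^s$ be the class of $q$-Lipschitz functions whose derivative $D^{s-1}f$ exists and is $\nu$-Lipschitz in operator norm. The hypothesis of [1, Theorems 3 and 4] is $f\in\mathcal C^2$ with $d=1$.

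Worker $n$ receives $\tilde x_n$ and returns $y_n=f(\tilde x_n)+\epsilon_n$. Only the workers in a set $\mathcal F\subseteq[N]$ answer. The $\epsilon_n$ are independent of each other and of $\mathcal F$, have mean zero, and satisfy $\mathbb E\|\epsilon_n\|^2\le\sigma^2$.

A *scheme* consists of a deterministic choice of the $\tilde x_n$ and a decoder that maps $(\mathcal F,(y_n)_{n\in\mathcal F})$ to estimates $\hat f(x_k)$. Both may depend on the data and the parameters, but not on $f$.

## 3 The LeTCC Framework

We recall the scheme of [1]. Fix $\alpha_1<\dots<\alpha_K$ and $\beta_1<\dots<\beta_N$ in $\Omega$, with $K,N\ge2$.

1. **Encoding layer.** The master sends $\tilde x_n=u_{\rm enc}(\beta_n)$, where $u_{\rm enc}$ minimizes over $H^2$
$$\frac1K\sum_{k}\|u(\alpha_k)-x_k\|^2+\lambda_e\int_\Omega\|u''\|^2 .$$
2. **Computing layer.** The answers are noisy samples of $g:=f\circ u_{\rm enc}$.
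3. **Decoding layer.** The master outputs $\hat f(x_k)=u_{\rm dec}(\alpha_k)$, where $u_{\rm dec}$ minimizes
$$\frac1{|\mathcal F|}\sum_{n\in\mathcal F}\|u(\beta_n)-y_n\|^2+\lambda_d\int_\Omega\|u''\|^2 .$$

A zero smoothing parameter means natural cubic spline interpolation. If $|\mathcal F|<2$, we set $u_{\rm dec}=0$.

Let $\Delta_{\max}$ be the largest gap in the sequence $-1,\beta_1,\dots,\beta_N,1$, and let $\Delta_{\min}$ be the smallest gap between the $\beta_n$. Our upper bounds assume only that, for a constant $J\ge1$,
$$\Delta_{\max}\le J/N.\tag{1}$$
The condition $\Delta_{\max}/\Delta_{\min}\le B$ of [1] implies (1) with $J=4B$. It also implies $\Delta_{\min}\ge1/(BN)$. Chebyshev nodes satisfy (1) with $J=2\pi$.

### 3.1 Objective

Define
$$\mathcal R(\mathcal F)=\frac1K\sum_k\mathbb E_\epsilon\|\hat f(x_k)-f(x_k)\|^2,\qquad \mathcal R_S=\max_{|\mathcal F|\ge N-S}\mathcal R(\mathcal F).$$
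The loss in [1] averages $\mathcal R(\mathcal F)$ over a distribution on such sets, so $\mathcal R_S$ is its largest possible value. When workers straggle independently with probability $p\in(0,1)$, we write $\overline{\mathcal R}_p=\mathbb E\,\mathcal R(\mathcal F)$. We use the decomposition from [1]:
$$\mathcal R(\mathcal F)\le\frac2K\sum_k\mathbb E_\epsilon\|u_{\rm dec}(\alpha_k)-g(\alpha_k)\|^2+\frac{2q^2}K\sum_k\|u_{\rm enc}(\alpha_k)-x_k\|^2.\tag{2}$$

## 4 Main Results

**Decoder Design:** The analysis of both layers rests on the following inequality.

**Proposition 1 (Stability).** *Let $g\in W^{2,\infty}$. Let $w$ be the cubic smoothing spline fitted to the values of $g$ at any $n\ge2$ distinct points of $\Omega$, with any nonnegative smoothing parameter. Then*
$$\|w''\|_\infty\le3\|g''\|_\infty .$$

The proof is in Appendix A.2. The next two theorems hold for any encoder with $g=f\circ u_{\rm enc}\in W^{2,\infty}$, and any $\mathcal F$ with $|\mathcal F|\ge N-S$.

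**Theorem 1 (Upper bound without noise).** *Let $\sigma=0$, $S\le N-2$, $h\ge(S+1)/N$ and $0\le\lambda_d\le h^4$. Then*
$$\|u_{\rm dec}-g\|_\infty\le180J^2h^2\|g''\|_\infty .$$

**Theorem 2 (Upper bound with noise).** *Let $(S+1)/N\le h\le1/(3J)$ and $\lambda_d=h^4$. Then, for every $t\in\Omega$,*
$$\mathbb E_\epsilon\|u_{\rm dec}(t)-g(t)\|^2\le(180J^2)^2h^4\|g''\|_\infty^2+333J^3\frac{\sigma^2}{Nh}.$$

The proofs are in Appendices B.1 and B.2.

**Encoder Design:** These bounds involve the maximum of $g''$, where [1] uses its $L^2$ norm. This requires no further assumption on $f$. Let $u_0$ be the natural cubic spline with $u_0(\alpha_k)=x_k$. Put $U_1=\|u_0'\|_\infty$, $U_2=\|u_0''\|_\infty$ and $\delta=\min_k(\alpha_{k+1}-\alpha_k)$.

**Theorem 3.** *For every $f\in\mathcal C^2$ and every $\lambda_e\ge0$, we have $g\in W^{2,\infty}$ and*
$$\|g''\|_\infty\le3qU_2+\nu(U_1+8U_2)^2,\qquad \max_k\|u_{\rm enc}(\alpha_k)-x_k\|\le\frac{12KU_2}{\delta}\lambda_e .$$
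*Moreover, $\|u_{\rm enc}-u_0\|_\infty\le C\lambda_e$, where $C$ depends only on the $\alpha_k$ and $x_k$.*

See Appendix B.3. In particular, the encoder term of (2) is $O(\lambda_e^2)$.

**Convergence Rate:** Define
$$h_s:=\frac{S+1}N+\Big(\frac{\sigma^2}N\Big)^{1/(2s+1)} .$$
As in [1], the data and the $\alpha_k$ are fixed here. The implied constants do not depend on $N,S,\sigma,p$.

**Theorem 4 (Convergence rate).** *Let $f\in\mathcal C^2$ and assume (1). Then LeTCC satisfies the following bounds.*

*(i) If $\sigma=0$, $S\le N-2$, $\lambda_d\le h_2^4$ and $\lambda_e=O(h_2^2)$, then*
$$\mathcal R_S\lesssim\Big(\frac{S+1}N\Big)^4 .$$

*(ii) If $h_2\le1/(3J)$, $\lambda_d=h_2^4$ and $\lambda_e=O(h_2^2)$, then*
$$\mathcal R_S\lesssim\Big(\frac{S+1}N\Big)^4+\Big(\frac{\sigma^2}N\Big)^{4/5}.$$

*(iii) If $\sigma=0$, $\lambda_d\le N^{-4}$ and $\lambda_e=O(N^{-2})$, then*
$$\overline{\mathcal R}_p\lesssim\big((1-p)N\big)^{-4}.$$

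*The constants depend on $f$ only through $q$ and $\nu$, and in (iii) also through a bound on $\|f(x_1)\|$.*

See Appendix B.4. The noiseless choices of [1] are $\lambda_d\le N^{-4}$ and the spline encoder of its Proposition 1, for which $\lambda_e=O(h_2^3)$. Part (i) covers them. For fixed $\sigma>0$, the bound in (ii) tends to zero whenever $S=o(N)$, whereas that of [1] requires $S=o(N^{3/8})$.

Smoother functions allow faster rates with a different linear decoder.

**Proposition 2 (Higher smoothness).** *Let $f\in\mathcal C^s$, and let $u_{\rm enc}$ be a fixed $C^s$ curve with $u_{\rm enc}(\alpha_k)=x_k$, such as the Lagrange polynomial. If (1) holds and $h_s\le1/(2sJ)$, then an explicit linear decoder achieves $\mathcal R_S\lesssim h_s^{2s}$.*

See Appendix B.5.

**Optimality:** Call a $C^1$ curve $u$ with $u(\alpha_1)=x_1$ *regular* if $u'(t)\ne0$ whenever $u(t)=x_1$. There are then finitely many such $t$; let $\omega$ be their number. The natural spline and the Lagrange polynomial through the data are regular for Lebesgue-almost every data set (Lemma 3).

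**Theorem 5 (Lower bound for every decoder).** *Fix a regular curve $u$ and constants $B,C_0$. There are $c,h_*>0$ with the following property. Suppose that $\Delta_{\min}\ge1/(BN)$, $h_s\le h_*$, and $\tilde x_n=u_{\rm enc}(\beta_n)$ with $\|u_{\rm enc}-u\|_\infty\le C_0h_s^2$. Take any decoder.*

*(i) If $S\ge\omega$, or if $(\sigma^2/N)^{1/(2s+1)}\ge(S+1)/N$, then $\mathcal R_S\ge c\,h_s^{2s}$ for some $f\in\mathcal C^s$ and some admissible noise.*

*(ii) If the assumptions hold with $1/N$ in place of $h_s$, then $\overline{\mathcal R}_p\ge c\,p^\omega N^{-2s}$ for some $f\in\mathcal C^s$, even without noise.*

*In both cases, $f$ can be taken bounded by $1$.*

See Appendix B.6. By Theorem 3, this applies to the encoders of Theorem 4 with $u=u_0$. Under these conditions, the rates in Theorem 4 (for fixed $p$ in part (iii)) and Proposition 2 are exact in the worst case over $f$.

It remains to optimize the encoder as well. Any scheme can be realized by curves $u_{\rm enc},u_{\rm dec}\in H^2$, by interpolation. The minimax value of the design problem in [1, Section 3.1] is therefore
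$$\mathcal R^*:=\sup_{x_1,\dots,x_K\in[-1,1]^d}\ \inf_{\text{schemes}}\ \sup_{f\in\mathcal C^s,\ \text{noise}}\mathcal R_S .$$
Here $K$ must be allowed to grow, since without noise plain replication is exact when $K(S+1)\le N$.

**Theorem 6 (Minimax error).** *Let $1\le K\le N/2$, $0\le S\le N/2$ and $\sigma^2\le N$, and put $r=\lfloor N/K\rfloor$. Then $\mathcal R^*\asymp E_{\rm noise}+E_{\rm str}$, where*
$$E_{\rm noise}=\min\Big\{\frac{K\sigma^2}N,\Big(\frac{\sigma^2}N\Big)^{\frac{2s}{2s+d}}\Big\},\qquad
E_{\rm str}=\begin{cases}(S/N)^{1+2s/d},&S\ge r,\\[2pt] \min\Big\{(S/N)^{1+2s/d},\dfrac{\sigma^2}{K(r-S)}\Big\},&S<r.\end{cases}$$
*The constants depend only on $d,s,q,\nu$.*

See Appendix B.7. In the setting of [1], where $d=1$ and $s=2$, this gives a scheme with error
$$O\Big((S/N)^5+\min\{K\sigma^2/N,\ (\sigma^2/N)^{4/5}\}\Big),$$
uniformly in $K$ and in the data. The scheme replicates a set of anchor points and keeps a coarse grid as a backup. Unlike LeTCC, it is not a fixed linear encoding of the data, and its constants grow with $d$.

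## 5 Comparison of Rates

The table lists squared-error bounds for $S\ge1$, fixed $\sigma$ and fixed $p$. The paper contains no experiments.

| Setting | Earlier bound | This paper |
|---|---|---|
| $\mathcal C^2$, noiseless | $S^3N^{-3}$ [1, 3] | $S^4N^{-4}$ |
| $\mathcal C^2$, noisy | $S^{8/5}N^{-3/5}$ [1] | $S^4N^{-4}+N^{-4/5}$ |
| $\mathcal C^2$, independent stragglers | $N^{-3}\log^3N$ [2, 3] | $N^{-4}$ |
| Four derivatives, noiseless | $S^{10}N^{-4}$ at Chebyshev nodes [5] | $S^8N^{-8}$ |
| All schemes, $\mathcal C^2$, $d=1$, noiseless, $K(S+1)>N$ | none known to us | $\Theta(S^5N^{-5})$ |

For equispaced nodes, the bound stated in [5, Corollary 1] becomes $S^{10}N^{-6}$. Proposition 2 improves this as well.

## 6 Related Work

The framework, the spline scheme and the decomposition (2) are due to [1], with extensions in [2, 3]. Borah, Harshan and Lalitha [5] decode by cubic spline interpolation and give bounds under a fourth-derivative assumption. Workers that return corrupted values are treated in [4], and a two-function lower bound for regression with corrupted samples appears in [8]. We consider only missing and noisy answers.

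For interpolating splines, Proposition 1 and the resulting second-order error bound are classical [9, 10]. Pointwise behavior of smoothing splines has been studied through equivalent kernels and reproducing kernels [13, 14, 15], and pointwise stability on nonuniform nodes in [16]. Our variance estimate is the usual reproducing-kernel argument. We are not aware of an earlier statement of Proposition 1 for arbitrary knots and positive smoothing parameter.

The exponent $2s/(2s+d)$ is the classical one of nonparametric regression [17], and rates that track the noise level are studied in [19]. Our lower bounds use the standard bump constructions of Le Cam and Assouad [18], combined with a choice of stragglers. Proposition 2 applies ordinary local polynomial interpolation.

## 7 Conclusions and Future Work

For generic data, the worst-case error of LeTCC is of fourth order in the straggler fraction, and noise adds the usual regression term. The best possible scheme has straggler exponent $1+2s/d$ once replication no longer suffices. Losing a fraction $S/N$ of the outputs outright would give exponent $1$, so the gain from smoothness alone fades in high dimension. Two questions remain open: the minimax error of fixed linear encoders as $K$ grows, and which further structure in $f$ restores a gain for large $d$.

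## A Preliminaries

### A.1 Smoothing splines

We use the following standard facts [11, 12]. Let $t_1<\dots<t_n$ lie in $\Omega$, with $n\ge2$, and let $\tau>0$. The functional
$$\sum_i(u(t_i)-y_i)^2+\tau\int_\Omega(u'')^2$$
has a unique minimizer $w\in H^2$, which is a natural cubic spline. This means that $\gamma:=w''$ is continuous, linear between knots, and zero outside $(t_1,t_n)$. We extend $\gamma$ by zero to $\mathbb R$. The minimizer satisfies
$$\sum_i(w(t_i)-y_i)v(t_i)+\tau\int_\Omega w''v''=0\qquad(v\in H^2).\tag{3}$$
Write $[\gamma'](t)=\gamma'(t+)-\gamma'(t-)$. Integration by parts turns (3) into
$$\tau[\gamma'](t_i)=y_i-w(t_i)\qquad(i\in[n]).\tag{4}$$

Natural splines form an $n$-dimensional space and are determined by their values at the knots. As $\tau\to0$, $w$ converges in this space to the natural interpolant. The decoder has $\tau=|\mathcal F|\lambda_d$, and the encoder has $\tau=K\lambda_e$.

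For vector data, the same linear map acts on each coordinate. It therefore commutes with projection onto any unit vector. Consequently, it suffices to prove Proposition 1 and Lemma 1 below for scalar data and $\tau>0$.

We also use linear interpolation at two points $a<b$:
$$v(t)=\frac{b-t}{b-a}v(a)+\frac{t-a}{b-a}v(b)+\operatorname{rem}(t).\tag{5}$$
The absolute values of the two coefficients sum to $1+2\operatorname{dist}(t,[a,b])/(b-a)$, and
$$|\operatorname{rem}(t)|\le\tfrac12|t-a||t-b|\,\|v''\|_\infty .$$
If $a,b,t$ lie in an interval of length $\ell$, then also $|\operatorname{rem}(t)|\le\ell^{3/2}\|v''\|_{L^2}$. Indeed, $\operatorname{rem}'$ vanishes somewhere in $(a,b)$, so Cauchy–Schwarz bounds it by $\ell^{1/2}\|v''\|_{L^2}$ on that interval.

### A.2 Proof of Proposition 1

Let $M=\|g''\|_\infty$, $y_i=g(t_i)$ and $e=w-g$. Then $e\in C^1$, and
$$e''=\gamma-g''\ \text{ a.e.},\qquad \tau[\gamma'](t_i)=-e(t_i).\tag{6}$$
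Suppose that $\Gamma:=\|\gamma\|_\infty>3M$. The maximum is attained at a knot $t_j$ with $1<j<n$. Replacing $g$ by $-g$ if needed, assume $\gamma(t_j)=\Gamma$. At a maximum we have $[\gamma'](t_j)\le0$, so $e(t_j)\ge0$. Reflecting $t\mapsto-t$ if needed, assume also $e'(t_j)\ge0$. Since $\Gamma>M$, we have $e''>0$ a.e. near $t_j$. Hence $e>0$ immediately to the right of $t_j$.

Suppose that $e$ has a zero in $(t_j,t_n]$, and let $t_j+\ell$ be the first. By (6), the slope of $\gamma$ decreases at every knot in $(t_j,t_j+\ell)$. So $\gamma$ is concave on $[t_j,t_j+\ell]$. Since $\gamma(t_j+\ell)\ge-\Gamma$,
$$\gamma(t_j+x)\ge\Gamma(1-2x/\ell)\qquad(0\le x\le\ell).$$
Taylor's formula, with $e(t_j)\ge0$ and $e'(t_j)\ge0$, gives the contradiction
$$0=e(t_j+\ell)\ge\int_0^\ell(\ell-x)\big(\Gamma(1-2x/\ell)-M\big)\,dx=\frac{\ell^2}6(\Gamma-3M)>0 .$$

Thus $e>0$ on $(t_j,t_n]$. The slope of $\gamma$ is nonpositive just after $t_j$, and by (6) it strictly decreases at each of $t_{j+1},\dots,t_n$. It is therefore negative after $t_n$. But $\gamma$ vanishes there, which is again a contradiction. ∎

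### A.3 Local bias and variance

Let $\kappa\ge1$. Say that $t$ is *$(\ell,\kappa)$-covered* if it lies in a closed interval $I\subseteq\Omega$ of length $\ell$ whose first and last closed thirds each contain at least $\kappa$ knots.

**Lemma 1.** *Let $w$ be fitted to exact values of $g\in W^{2,\infty}$ with $\tau\ge0$. Put $M=\|g''\|_\infty$ and $e=w-g$.*

*(a) $\|e\|_\infty\le8M$ and $\|e'\|_\infty\le8M$.*

*(b) If $t$ is $(\ell,\kappa)$-covered, then $\|e(t)\|\le M\big(\ell^2+864\,\tau/(\kappa\ell)\big)$.*

*(c) If $t$ is $(\ell,\kappa)$-covered and $\tau>0$, then the spline fitted to arbitrary data $(y_i)$ has value $\sum_ia_iy_i$ at $t$, where the $a_i$ do not depend on the data and $\sum_ia_i^2\le9/\kappa+\ell^3/\tau$.*

*Proof.* By Proposition 1, $|\gamma|\le3M$ and $|e''|\le4M$.

(a) By (3), $\sum_ie(t_i)v(t_i)=0$ for every affine $v$. Suppose $e$ has at most one zero in $\Omega$. Then some affine $v$ satisfies $ev>0$ wherever $e\neq0$. Since $n\ge2$, the sum is then positive, a contradiction. So $e$ has two zeros, and (5) gives $|e|\le\frac12\cdot2\cdot2\cdot4M=8M$. By Rolle's theorem $e'$ has a zero, so $|e'|\le2\cdot4M$.

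(b) Translate so that $I=[0,\ell]$. Let $\varphi$ equal $1$ on $[0,\ell/3]$ and fall linearly to zero over a distance $\ell/12$ on each side. Its slope has four jumps, each of size $12/\ell$. Both $\varphi$ and $\gamma$ are continuous, piecewise linear and compactly supported on $\mathbb R$. By (6) and two integrations by parts,
$$\Big|\sum_i\varphi(t_i)e(t_i)\Big|=\tau\Big|\int_{\mathbb R}\varphi'\gamma'\Big|=\tau\Big|\sum_z[\varphi'](z)\gamma(z)\Big|\le\frac{144\,\tau M}\ell .$$
The weights $\varphi(t_i)$ are nonnegative and sum to at least $\kappa$. By the intermediate value theorem, there is a point $a\in[-\ell/12,5\ell/12]$ in the domain with $|e(a)|\le144\tau M/(\kappa\ell)$. The last third gives a point $b\in[7\ell/12,13\ell/12]$ with the same bound.

We have $b-a\ge\ell/6$ and $\operatorname{dist}(t,[a,b])\le5\ell/12$. So the coefficients in (5) have absolute sum at most $6$. Also $|t-a||t-b|\le\ell^2/2$, so the remainder is at most $M\ell^2$. This proves (b).

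(c) Give the space of natural splines the inner product
$$\langle u,v\rangle=\sum_iu(t_i)v(t_i)+\tau\int_\Omega u''v''.$$
For any $v$ in this space, choose knots $a$ and $b$ in the two outer thirds of $I$ with $v(a)^2,v(b)^2\le\kappa^{-1}\sum_iv(t_i)^2$. The coefficients in (5) now have absolute sum at most $3$. Hence
$$|v(t)|\le\frac3{\sqrt\kappa}\Big(\sum_iv(t_i)^2\Big)^{1/2}+\ell^{3/2}\|v''\|_{L^2}\le\Big(\frac9\kappa+\frac{\ell^3}\tau\Big)^{1/2}\langle v,v\rangle^{1/2}.$$
So the element $G$ representing evaluation at $t$ satisfies $\langle G,G\rangle\le9/\kappa+\ell^3/\tau$. By (3), the spline $w_y$ fitted to $(y_i)$ satisfies $w_y(t)=\langle w_y,G\rangle=\sum_iG(t_i)y_i$. Finally, $\sum_iG(t_i)^2\le\langle G,G\rangle$. ∎

## B Proof of Theorems

A closed subinterval of $\Omega$ containing $j$ of the $\beta_n$ has length at most $(j+1)\Delta_{\max}$. By (1), a closed subinterval of length $2Jh$ therefore contains at least $2Nh-1$ nodes. If $h\ge(S+1)/N$ and $|\mathcal F|\ge N-S$, then
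$$\text{every closed subinterval of length }2Jh\text{ contains at least }Nh\text{ surviving nodes.}\tag{7}$$

### B.1 Proof of Theorem 1

Let $M=\|g''\|_\infty$. If $6Jh>2$, then $180J^2h^2>8$, and Lemma 1(a) suffices. Otherwise, (7) shows that every $t\in\Omega$ is $(6Jh,Nh)$-covered. Since $\tau\le Nh^4$, Lemma 1(b) gives
$$\|u_{\rm dec}(t)-g(t)\|\le Mh^2(36J^2+144/J)\le180J^2Mh^2.\qquad∎$$

### B.2 Proof of Theorem 2

The decoder is linear and the noise is centered. The mean squared error is therefore the squared noiseless error plus the variance. We have $S+1\le Nh\le N/3$, so Theorem 1 bounds the first term. The same inequality gives $\tau\ge\frac23Nh^4$. By independence and Lemma 1(c), the variance is at most
$$\sigma^2\Big(\frac9{Nh}+\frac{216J^3h^3}{\frac23Nh^4}\Big)\le333J^3\frac{\sigma^2}{Nh}.\qquad∎$$

### B.3 Proof of Theorem 3

The encoder is the smoothing spline fitted to exact values of $u_0$. Proposition 1 and Lemma 1(a) give
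$$\|u_{\rm enc}''\|_\infty\le3U_2,\qquad\|u_{\rm enc}'\|_\infty\le U_1+8U_2 .$$
The function $g'=Df(u_{\rm enc})u_{\rm enc}'$ is Lipschitz with constant at most $q\|u_{\rm enc}''\|_\infty+\nu\|u_{\rm enc}'\|_\infty^2$. This proves the first bound.

Each slope of $u_{\rm enc}''$ has norm at most $6U_2/\delta$, so each slope jump has norm at most $12U_2/\delta$. The second bound follows from (4) with $\tau=K\lambda_e$. Finally, $u_{\rm enc}-u_0$ is a natural spline with knots $\alpha_k$. The last claim follows from the equivalence of norms on that finite-dimensional space. ∎

### B.4 Proof of Theorem 4

By Theorem 3, $M=\|g''\|_\infty$ is bounded by a constant, and the encoder term of (2) is $O(\lambda_e^2)$. Part (i) follows from Theorem 1 with $h=h_2$. Part (ii) follows from Theorem 2 with $h=h_2$, because $\sigma^2/(Nh_2)\le h_2^4$.

For (iii), fix $t=\alpha_k$ and let $j_*=\lfloor N/(3J)\rfloor$. For $1\le j\le j_*$, fix an interval $I_j\subseteq\Omega$ of length $6Jj/N$ containing $t$. Each outer third of $I_j$ contains at least $2j-1\ge j$ nodes. Let $T$ be the least $j$ for which both outer thirds contain a surviving node, and set $T=j_*+1$ if there is none. Then $\Pr(T>j)\le2p^j$ for all $j\ge0$, so
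$$\mathbb ET^4=\sum_{j\ge0}\big((j+1)^4-j^4\big)\Pr(T>j)\le8\sum_{j\ge0}(j+1)^3p^j\le\frac{48}{(1-p)^4}.$$

If $T\le j_*$, apply Lemma 1(b) with $\kappa=1$ and $\tau\le N^{-3}$. It bounds $\|u_{\rm dec}(t)-g(t)\|$ by $180J^2M(T/N)^2$.

If $T=j_*+1$, then $T/N>1/(3J)$. The error is at most $8M+\|g(t)\|$, by Lemma 1(a) and the convention for $|\mathcal F|<2$. Moreover, $\|g(t)\|\le\|f(x_1)\|+q\|u_{\rm enc}(t)-x_1\|$ is bounded.

In both cases the error is $O((T/N)^2)$. Squaring, taking expectations and using (2) completes the proof. ∎

### B.5 Proof of Proposition 2

By the chain rule, $g\in W^{s,\infty}$. Choose an interval in $\Omega$ of length $(2s-1)\cdot2Jh_s$ containing $\alpha_k$, and divide it into $2s-1$ equal closed pieces. By (7), each of the $s$ odd-numbered pieces contains at least $\kappa=\lceil Nh_s\rceil$ surviving nodes. Form $\kappa$ disjoint $s$-tuples, each with one node from every odd-numbered piece. For each tuple, interpolate the answers by a polynomial of degree at most $s-1$ and evaluate it at $\alpha_k$. Output the average of these $\kappa$ values.

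The interpolation remainder bounds the bias by $\|g^{(s)}\|_\infty(4sJh_s)^s/s!$. The nodes of a tuple are at least $2Jh_s$ apart, so each Lagrange weight has absolute value at most $(2s-1)^{s-1}$. The variance is thus at most $s(2s-1)^{2s-2}\sigma^2/(Nh_s)\lesssim h_s^{2s}$. ∎

### B.6 Proof of Theorem 5

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in the open unit ball and equals $1$ on the ball of radius $1/2$. Choose $c_0\in(0,1]$ with $c_0\|D\psi\|_\infty\le q$ and $c_0\|D^s\psi\|_\infty\le\nu$. In all lower bounds, the function and the noise lie in the first output coordinate, and the noise is $\mathcal N(0,\sigma^2)$.

**Lemma 2.** *Let $0<\rho\le1$ and $0\le a\le c_0\rho^s$. Take disjoint open balls of radius $\rho$ with centers $z_j$, independent uniform signs $\xi_j$, and*
$$f(x)=a\sum_j\xi_j\,\psi\big((x-z_j)/\rho\big).$$
*Then $f\in\mathcal C^s$ and $|f|\le1$. Fix a scheme and a set $\mathcal F$. Suppose that ball $j$ contains $n_j$ surviving coded inputs, with $n_ja^2\le\sigma^2$. Then every $x_k$ within $\rho/2$ of $z_j$ satisfies*
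$$\mathbb E_{\xi,\epsilon}\|\hat f(x_k)-f(x_k)\|^2\ge a^2/4 .$$

*Proof.* The first claim follows from the disjoint supports and the choice of $c_0$. Condition on all signs except $\xi_j$, and let $P_\pm$ be the two resulting laws of the answers. If $n_ja^2=0$, they coincide. Otherwise they are Gaussian with covariance $\sigma^2I$, and their means are at most $2\sigma$ apart. In either case,
$$\int\min(dP_+,dP_-)\ge2\Pr(\mathcal N(0,1)>1)>1/4 .$$
Now $f(x_k)=\pm a$, and $\frac12\big((y-a)^2+(y+a)^2\big)\ge a^2$ for every real $y$. Integrating against $\min(dP_+,dP_-)$ proves the bound. ∎

*Proof of Theorem 5.* Let $\mathcal T=\{t:u(t)=x_1\}$. By regularity, $\|u(t)-x_1\|/\operatorname{dist}(t,\mathcal T)$ extends to a positive continuous function on $\Omega$. Let $b>0$ be its minimum. Put
$$h=h_s,\qquad\theta=\min\{1,b/(32B\omega)\},\qquad\rho=\theta h .$$
Choose $h_*\le1$ with $C_0h_*\le\theta$. Then $\rho\le1$ and $\|u_{\rm enc}-u\|_\infty\le\rho$.

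If $\|\tilde x_n-x_1\|<\rho$, then $\operatorname{dist}(\beta_n,\mathcal T)<2\rho/b$. The number of such workers is therefore at most
$$\omega\big(1+\lfloor4BN\rho/b\rfloor\big)\le n_*:=\omega\big(1+\lfloor Nh/(8\omega)\rfloor\big).$$
We apply Lemma 2 to the single ball of radius $\rho$ about $x_1$.

For (i), suppose first that $(\sigma^2/N)^{1/(2s+1)}\ge(S+1)/N$. Then $\sigma^2\ge N(h/2)^{2s+1}$. Also $n_*\le2\omega Nh$, since $Nh\ge1$. Take $\mathcal F=[N]$ and
$$a^2=\min\{c_0^2\rho^{2s},\ \sigma^2/n_*\}\gtrsim h^{2s}.$$
For one of the two signs, the risk is at least $a^2/(4K)$.

In the remaining case, $S\ge\omega$ and $Nh\le2(S+1)\le4\omega\lfloor S/\omega\rfloor$. Hence $\lfloor Nh/(8\omega)\rfloor<\lfloor S/\omega\rfloor$, which gives $n_*\le S$. Let all workers in the ball straggle, and take $a=c_0\rho^s$. For one of the signs, the risk is again at least $a^2/(4K)\gtrsim h^{2s}$.

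For (ii), take $h=1/N$, so that $n_*=\omega$, and let $a=c_0\rho^s$. With probability at least $p^\omega$, no worker in the ball answers. Averaging over $\mathcal F$ and the sign gives risk at least $p^\omega a^2/(4K)$, so one sign has at least this risk. ∎

**Lemma 3.** *For fixed $\alpha_k$, the natural spline and the Lagrange polynomial through the data are regular for almost every $(x_1,\dots,x_K)$.*

*Proof.* A curve is regular if its first coordinate is, so assume $d=1$. Both interpolants are linear in the data and reproduce affine functions. Replacing $x_k$ by $x_k+z(\alpha_k-\alpha_1)$ thus replaces $u(t)$ by $u(t)+z(t-\alpha_1)$. The new curve is regular unless $z=-u'(\alpha_1)$ or $-z$ is a critical value of $(u(t)-x_1)/(t-\alpha_1)$ on $\Omega\setminus\{\alpha_1\}$. This function is $C^1$ and piecewise rational, so it has finitely many critical values. The set of irregular data is closed, and it meets every line in this direction in a finite set. By Fubini's theorem it is null. ∎

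### B.7 Proof of Theorem 6

Constants in this section depend only on $d,s,q,\nu$. Put
$$\eta=2s/d,\qquad V_*=(N/\sigma^2)^{1/(1+\eta)}\in[1,\infty].$$
Then $E_{\rm noise}=\min\{K,V_*\}\,\sigma^2/N$. When $\sigma>0$, we also have $V_*^{-\eta}=V_*\sigma^2/N$.

**Lemma 4.** *For every real $V\ge1$, there are a set $Z\subset[-1,1]^d$ with $|Z|\le V$ and weights $L_z(x)$ summing to $1$ such that, for all $x\in[-1,1]^d$ and $f\in\mathcal C^s$,*
$$\sum_z|L_z(x)|\lesssim1,\qquad\Big\|f(x)-\sum_zL_z(x)f(z)\Big\|^2\lesssim V^{-\eta}.$$

*Proof.* If $V<s^d$, take $Z=\{0\}$; the squared error is at most $q^2d$. Otherwise divide the cube into $G^d$ equal cells, where $G=\lfloor V^{1/d}/s\rfloor\asymp V^{1/d}$. In each cell, use tensor-product Lagrange interpolation on $s^d$ equispaced points. By scaling, the weights have bounded absolute sum. They reproduce the Taylor polynomial of $f$ of degree $s-1$ at $x$, whose remainder on the cell is $O(G^{-s})$. ∎

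**Upper bound.** We first achieve
$$\mathcal R_S\lesssim E_{\rm noise}+(S/N)^{1+\eta}.\tag{8}$$
If $S>N/8$, send the origin to every worker and average the answers. The risk is at most $q^2d+2\sigma^2/N\le q^2d+2$, which proves (8). Assume from now on that $S\le N/8$.

*Anchors.* If $K\le V_*$, use the data points as anchors, each representing itself with weight $1$. Otherwise use Lemma 4 with $V=V_*$. In both cases the anchor set $Z$ satisfies
$$|Z|\le\min\{K,V_*\},\qquad\Big\|f(x_k)-\sum_zL_z(x_k)f(z)\Big\|^2\lesssim E_{\rm noise}.$$
Let $\pi$ be the probability vector on $Z$ with $\pi_z$ proportional to $\sum_k|L_z(x_k)|$, and discard anchors with $\pi_z=0$. Send anchor $z$ to $n_z=\lceil N\pi_z/4\rceil$ workers. This uses at most $N/4+K\le3N/4$ workers.

*Backup.* If $S\ge1$, apply Lemma 4 with $V=N/(8S)$, and send each resulting point to $2S$ further workers. This uses at most $N/4$ workers; any left over are ignored. At least $S$ answers arrive for each backup point. Averaging them and interpolating estimates $f$ at any point of the cube with mean squared error $O\big((S/N)^\eta+\sigma^2/S\big)$.

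*Decoder.* Call an anchor *lost* if more than half of its workers straggle. Then
$$\sum_{z\text{ lost}}\pi_z\le\frac4N\sum_{z\text{ lost}}n_z\le\frac{8S}N .$$
For a lost anchor, let $\hat y_z$ be the backup estimate of $f(z)$. For any other anchor, let $\hat y_z$ be the average of its answers, whose mean squared error is at most $2\sigma^2/n_z\le8\sigma^2/(N\pi_z)$. Output $\hat f(x_k)=\sum_zL_z(x_k)\hat y_z$.

By Cauchy–Schwarz and the bound on the weights,
$$\mathcal R(\mathcal F)\lesssim E_{\rm noise}+\sum_z\pi_z\,\mathbb E\|\hat y_z-f(z)\|^2\lesssim E_{\rm noise}+\frac{|Z|\sigma^2}N+\frac SN\Big(\Big(\frac SN\Big)^\eta+\frac{\sigma^2}S\Big).$$
The last term is absent when $S=0$. Since $\sigma^2/N\le|Z|\sigma^2/N\le E_{\rm noise}$, this proves (8).

It remains to treat $S<r$. If $K>V_*$, then $S/N<1/K<1/V_*$. Hence $(S/N)^{1+\eta}\le\sigma^2/N\le E_{\rm noise}$, and (8) suffices.

If $K\le V_*$, consider sending each $x_k$ to $r$ workers and averaging. Every group keeps at least $r-S$ answers, and at most one group loses more than half. Since $r\ge N/(2K)$, the risk is at most
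$$\frac{2\sigma^2}r+\frac{\sigma^2}{K(r-S)}\le4E_{\rm noise}+\frac{\sigma^2}{K(r-S)} .$$
The better of this scheme and the previous one gives the upper bound.

**Lower bound.** For an integer $V\in[1,K]$, put $\rho=\frac12V^{-1/d}$, so that $\rho^{2s}\asymp V^{-\eta}$. A grid with $\lceil V^{1/d}\rceil$ cells per side shows that the cube contains $V$ disjoint open balls of radius $\rho$. Place at least $\lfloor K/V\rfloor\ge K/(2V)$ data points within $\rho/2$ of each center. Take any scheme for these data. Each ball to which Lemma 2 applies contributes at least $a^2/(8V)$ to the risk averaged over the signs. We make three choices of $V$.

*Noise.* Take $V=\lfloor\min\{K,V_*\}\rfloor$ and $\mathcal F=[N]$. At least $V/2$ balls contain at most $2N/V$ coded inputs. Choose $a^2=\min\{c_0^2\rho^{2s},\ \sigma^2V/(2N)\}$. Since $V\le V_*$, we have $V^{-\eta}\ge V\sigma^2/N$. Therefore
$$\mathcal R^*\ge a^2/16\gtrsim V\sigma^2/N\gtrsim E_{\rm noise}.$$

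*Stragglers, $S\ge r$.* Here $N/(S+1)<K$, so $V=\lfloor N/(S+1)\rfloor+1$ is at most $K$. Since $N/V<S+1$, some ball contains at most $S$ coded inputs. Let all those workers straggle, and take $a=c_0\rho^s$. As $V\le2N/S$,
$$\mathcal R^*\gtrsim V^{-1-\eta}\gtrsim(S/N)^{1+\eta}.$$

*Stragglers, $S<r$.* Take $V=K$. Some ball contains at most $r$ coded inputs. Removing up to $S$ of them leaves at most $r-S$. Choose $a^2=\min\{c_0^2\rho^{2s},\ \sigma^2/(r-S)\}$. Since $1/K>S/N$,
$$\mathcal R^*\gtrsim\min\Big\{K^{-1-\eta},\frac{\sigma^2}{K(r-S)}\Big\}\ge E_{\rm str}.$$

Thus $\mathcal R^*\gtrsim\max\{E_{\rm noise},E_{\rm str}\}\ge\frac12(E_{\rm noise}+E_{\rm str})$. ∎
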